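\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\proin}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\E}{\mathscr{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Random wavelet singular integrals]{An elementary proof of the Aimar--G\'omez boundedness theorem for random wavelet singular integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\abs{\psi(x)}\leq C(1+\abs{x})^{-1-\varepsilon}$ and let the random variables $a_I$, indexed by the dyadic intervals, be uniformly subgaussian with $\sum_I\E\abs{a_I}<\infty$. We give a short proof that $f\mapsto\sum_I a_I\proin{f}{\psi_I}\psi_I$ is of weak type $(1,1)$ and bounded on $L^p(\R)$, $1<p<\infty$, as an operator with values in $L^2(\Omega)$. Aimar and G\'omez obtained this from vector valued Calder\'on--Zygmund theory, for independent coefficients and smooth or Haar wavelets. We use no independence, orthogonality or smoothness: off a small set, the kernel is dominated by that of a fractional integral.
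\end{abstract}

\maketitle

\section{Introduction}

Let $\D$ be the collection of the dyadic intervals $I^j_k=[k2^{-j},(k+1)2^{-j})$, $j,k\in\mathbb{Z}$. For $I=I^j_k$ and a real measurable function $\psi$, write $x_I=k2^{-j}$ and $\psi_I(x)=2^{j/2}\psi(2^jx-k)$. Put $w_\eta(u)=(1+\abs{u})^{-1-\eta}$. We consider, for some $\varepsilon>0$, the size condition
\begin{equation}\label{eq:size}
\abs{\psi(u)}\leq Cw_\varepsilon(u),\qquad u\in\R,
\end{equation}
and the stronger condition
\begin{equation}\label{eq:smooth}
\abs{\psi(u)}+\abs{\psi'(u)}\leq Cw_\varepsilon(u),\qquad u\in\R.
\end{equation}
Real random variables $a_I$ on a probability space $(\Omega,\mathscr{P})$, with expectation $\E$, give rise to the kernel and the operator
\begin{equation*}
K(x,y;\omega)=\sum_{I\in\D}a_I(\omega)\psi_I(x)\psi_I(y),\qquad
Tf(x)=\sum_{I\in\D}a_I\proin{f}{\psi_I}\psi_I(x).
\end{equation*}
Aimar and G\'omez \cite{AG} study them under three hypotheses:
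\begin{itemize}
\item[($i$)] the $a_I$ are independent;
\item[($e$)] $\sum_{I\in\D}\E\abs{a_I}<\infty$;
\item[($\sigma$)] there is $\nu>0$ with $\E e^{\lambda(a_I-\E a_I)}\leq e^{\nu\lambda^2/2}$ for all $I\in\D$ and $\lambda\in\R$.
\end{itemize}
Their main theorem \cite[Theorems~4.1 and~4.3, Section~5]{AG} concerns orthonormal wavelets satisfying \eqref{eq:smooth}, and the Haar wavelet on $\R^+$. It says that $T$ maps $L^p$ boundedly into $L^p(L^2(\Omega);dx)$ for $1<p<\infty$ and is of weak type $(1,1)$.

They derive an $L^2$ bound and size and regularity estimates for $K$ by the Cram\'er--Chernoff method, and then apply the theory of vector valued singular integrals \cite{RRT,GLY}. For the Haar wavelet the argument is repeated in the dyadic metric. The first part can be shortened with Parseval's identity and the triangle inequality. One can also compute the variance of $Tf(x)$ and quote the bounds for the wavelet square function (see \cite{Daubechies,Meyer}). These are the shortest routes that we know, and both leave the real work to Calder\'on--Zygmund or Littlewood--Paley theory.

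Our main result, Theorem~\ref{thm:main}, has the same conclusion and assumes only \eqref{eq:size}, ($e$) and ($\sigma$). The proof rests on one observation. Once a suitable interval around each point $x_I$ is deleted, with total length $O(r)$, the remaining points $x$ satisfy
\begin{equation*}
\norm{K(x,y;\cdot)}_{L^2(\Omega)}\leq Cr^{-\alpha}\abs{x-y}^{\alpha-1}
\end{equation*}
for a small $\alpha>0$. The right hand side is integrable near the diagonal, so no cancellation is needed. There is no $L^2$ theory, decomposition of $f$, maximal function or duality, and smooth and Haar wavelets are treated at once. Besides the inequalities of H\"older, Young and Chebyshev, we quote only the scalar Marcinkiewicz interpolation theorem. Hypothesis ($e$) is used in an essential way. It excludes a full Rademacher sequence, both here and in the theorem of \cite{AG}.

The ingredients have classical sources. Lemma~\ref{lem:sum} is the usual estimate for wavelet kernels \cite[Chapter~9]{Daubechies}. Deleting intervals of summable lengths around a dense sequence is Borel's device for series of simple fractions \cite{Borel}. Cutting $\abs{z}^{\alpha-1}$ at a radius adapted to the level and then interpolating is the textbook proof of the Hardy--Littlewood--Sobolev theorem \cite[Chapter~V, \S1]{Stein}. The resulting bound is akin to Strichartz's inequality for a fractional integral multiplied by a weak $L^{1/\alpha}$ function \cite{Strichartz}. The closest precedent we know is the work of Rochberg and Semmes \cite{RS}, where size conditions and $\ell^q$ coefficients give Schatten class estimates on $L^2$ for dyadic sums of rank one operators.

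Section~\ref{sec:tools} contains two lemmas, and Section~\ref{sec:convergence} the convergence of the series $K$. The main theorem is proved in Section~\ref{sec:main}, from Section~\ref{sec:tools} alone. Sections~\ref{sec:CZ} and~\ref{sec:concentration} recover the kernel regularity and concentration estimates of \cite{AG}, with one correction. The gradient estimate stated there for every $\varepsilon>0$ holds for $\varepsilon>1$ and can fail for $\varepsilon\leq1$, while a H\"older estimate holds for every $\varepsilon>0$.

\section{The moments of the coefficients and a sum over dyadic intervals}\label{sec:tools}

Throughout, $b_I=\norm{a_I}_{L^2(\Omega)}$. The letters $B$ and $C$ denote constants that may depend on $\psi$, on the sequence $(a_I)$ and on the exponents involved.

\begin{lemma}\label{lem:moments}
If $(e)$ and $(\sigma)$ hold, then $\sum_{I\in\D}b_I^3<\infty$.
\end{lemma}
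\begin{proof}
Since $u^4\leq12(e^u+e^{-u})$, hypothesis ($\sigma$) gives $\E(a_I-\E a_I)^4\leq24e^{\nu/2}$. The means are bounded by ($e$), so $\sup_I\E a_I^4<\infty$. H\"older's inequality, applied to $a_I^2=\abs{a_I}^{2/3}\abs{a_I}^{4/3}$, gives $b_I^3\leq(\E a_I^4)^{1/2}\,\E\abs{a_I}\leq C\,\E\abs{a_I}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\eta>0$ and $0<s<1+\eta$. Then, for $x\neq y$,
\begin{equation*}
\sum_{j,k\in\mathbb{Z}}2^{js}\,w_\eta(2^jx-k)\,w_\eta(2^jy-k)\leq\frac{C}{\abs{x-y}^s}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $d=\abs{x-y}$. One of $\abs{2^jx-k}$ and $\abs{2^jy-k}$ is at least $2^{j-1}d$, so
\begin{equation*}
w_\eta(2^jx-k)\,w_\eta(2^jy-k)\leq w_\eta(2^{j-1}d)\bigl(w_\eta(2^jx-k)+w_\eta(2^jy-k)\bigr).
\end{equation*}
As $\sum_kw_\eta(u-k)$ is bounded in $u$, the double sum is at most
\begin{equation*}
C\sum_{2^jd\leq1}2^{js}+Cd^{-1-\eta}\sum_{2^jd>1}2^{j(s-1-\eta)}\leq Cd^{-s}.\qedhere
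\end{equation*}
\end{proof}

We also recall the interpolation theorem in the form that we need.

\begin{thm}[Marcinkiewicz; {\cite[Chapter~I, \S4]{Stein}}]
Let $1<q<\infty$ and let $U$ be a sublinear map from $L^1(\R)+L^q(\R)$ to measurable functions. If $\abs{\{\abs{Uf}>t\}}\leq C(\norm{f}_p/t)^p$ for $p=1$ and $p=q$, all $f\in L^p(\R)$ and all $t>0$, then $U$ is bounded on $L^p(\R)$ for $1<p<q$.
\end{thm}

\section{The convergence and the size of the series $K(x,y;\omega)$}\label{sec:convergence}

Under \eqref{eq:size}, the case $s=1$ of Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:classical}
\sum_{I\in\D}\abs{\psi_I(x)}\abs{\psi_I(y)}\leq\frac{C}{\abs{x-y}}.
\end{equation}
This already yields Theorems~3.1 and~4.2(a) of \cite{AG}.

\begin{theorem}\label{thm:convergence}
Assume \eqref{eq:size} and $(e)$. Almost surely, the series $K(x,y;\omega)$ converges absolutely for all $x\neq y$. If $(\sigma)$ also holds, then $\norm{K(x,y;\cdot)}_{L^2(\Omega)}\leq B/\abs{x-y}$.
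\end{theorem}
\begin{proof}
By ($e$), $\sum_I\abs{a_I(\omega)}<\infty$ almost surely, and for such $\omega$ the convergence follows from \eqref{eq:classical}. The norm estimate follows from the triangle inequality and \eqref{eq:classical}, because $(b_I)$ is bounded by Lemma~\ref{lem:moments}.
\end{proof}

\section{The boundedness of $T$ under a size condition on $\psi$}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:size}, $(e)$ and $(\sigma)$. For $f\in L^p(\R)$, $1\leq p<\infty$, the series $Tf(x)$ converges absolutely in $L^2(\Omega)$ for almost every $x$. Moreover,
\begin{equation*}
\Bigl(\int_\R\norm{Tf(x)}_{L^2(\Omega)}^p\,dx\Bigr)^{1/p}\leq C\norm{f}_p,\qquad1<p<\infty,
\end{equation*}
and
\begin{equation*}
\abs{\{x\in\R:\norm{Tf(x)}_{L^2(\Omega)}>t\}}\leq\frac{C}{t}\norm{f}_1,\qquad t>0.
\end{equation*}
\end{theorem}

\begin{proof}
Put
\begin{equation*}
N(x,y)=\sum_{I\in\D}b_I\abs{\psi_I(x)}\abs{\psi_I(y)},\qquad Uf(x)=\int_\R N(x,y)\abs{f(y)}\,dy.
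\end{equation*}
The operator $U$ is sublinear, and $\sum_I\norm{a_I\proin{f}{\psi_I}\psi_I(x)}_{L^2(\Omega)}\leq Uf(x)$. It therefore suffices to prove that, for each $1\leq p<\infty$,
\begin{equation}\label{eq:weak}
\abs{\{Uf>t\}}\leq C\bigl(\norm{f}_p/t\bigr)^p,\qquad t>0.
\end{equation}
Indeed, \eqref{eq:weak} makes $Uf$ finite almost everywhere, its case $p=1$ is the weak type bound, and Marcinkiewicz's theorem gives the strong bounds.

Fix $p$ and $0<\alpha<\min\{1/3,\varepsilon,1/p\}$. By Lemma~\ref{lem:moments}, $M=\sum_Ib_I^{1/\alpha}$ is finite. For $r>0$, the set
\begin{equation*}
E_r=\bigcup_{I\in\D}\bigl\{x:\abs{x-x_I}<r\,b_I^{1/\alpha}\bigr\}
\end{equation*}
has measure at most $2Mr$. If $x\notin E_r$, then for every $I=I^j_k$,
\begin{equation*}
b_I\leq r^{-\alpha}\abs{x-x_I}^\alpha=r^{-\alpha}2^{-j\alpha}\abs{2^jx-k}^\alpha.
\end{equation*}
Both $\abs{u}^\alpha\abs{\psi(u)}$ and $\abs{\psi(u)}$ are at most $Cw_{\varepsilon-\alpha}(u)$. Hence, by Lemma~\ref{lem:sum}, for $x\notin E_r$ and $y\neq x$,
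\begin{equation}\label{eq:key}
N(x,y)\leq Cr^{-\alpha}\sum_{j,k}2^{j(1-\alpha)}w_{\varepsilon-\alpha}(2^jx-k)\,w_{\varepsilon-\alpha}(2^jy-k)\leq Cr^{-\alpha}\abs{x-y}^{\alpha-1}.
\end{equation}

Write $r^{-\alpha}\abs{z}^{\alpha-1}=g(z)+h(z)$, where $g$ is the part on $\abs{z}\leq r$ and $h$ the part on $\abs{z}>r$. Then $\norm{g}_1=2/\alpha$. Since $\alpha<1/p$, we also have $\norm{h}_{p'}=Cr^{-1/p}$, where $p'$ is the conjugate exponent. By \eqref{eq:key} and H\"older's inequality,
\begin{equation*}
Uf(x)\leq C_1\,(g*\abs{f})(x)+C_1r^{-1/p}\norm{f}_p,\qquad x\notin E_r,
\end{equation*}
with $C_1$ independent of $r$ and $f$. Given $f\neq0$ and $t>0$, take $r=(2C_1\norm{f}_p/t)^p$, so that the last term equals $t/2$. The inequalities of Chebyshev and Young now give
\begin{equation*}
\abs{\{Uf>t\}}\leq\abs{E_r}+\abs{\{C_1\,g*\abs{f}>t/2\}}\leq\bigl(2M+(2/\alpha)^p\bigr)\bigl(2C_1\norm{f}_p/t\bigr)^p,
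\end{equation*}
which is \eqref{eq:weak}.
\end{proof}

The Haar function satisfies \eqref{eq:size}. The theorem for the Haar system on $\R^+$ is thus the special case in which $a_I=0$ for $I\not\subset\R^+$ and $f$ vanishes off $\R^+$.

\begin{remark}\label{rem:example}
One cannot simply add the norms of the rank one operators in $T$, because the hypotheses allow even $\sum_Ib_I^2=\infty$. For $n\geq3$, let $X_n$ be independent and symmetric, with $\abs{X_n}=\sqrt{\log n}$ with probability $1/(n\log^2n)$ and $X_n=0$ otherwise. Then $\sum_n\E\abs{X_n}<\infty$ and $\sum_n\E X_n^2=\infty$. Also $\E X_n^{2m}\leq m!$, since $\log^mn\leq m!\,n$. Expanding the exponential gives $\E e^{\lambda X_n}\leq e^{\lambda^2}$, which is ($\sigma$) with $\nu=2$.
\end{remark}

\section{The regularity of $K(x,y;\omega)$. The smooth case and the Haar case}\label{sec:CZ}

The estimates of this section are not needed for the boundedness of $T$. We include them because the Calder\'on--Zygmund structure of $K$ is among the results of \cite{AG}. As $K$ is symmetric, we state them in the first variable only.

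\begin{theorem}\label{thm:CZ}
Assume \eqref{eq:smooth}, $(e)$ and $(\sigma)$, and let $x\neq y$.
\begin{enumerate}
\item[(a)] If $0<\gamma<\min\{1,\varepsilon\}$ and $2\abs{x'-x}\leq\abs{x-y}$, then
\begin{equation*}
\norm{K(x',y;\cdot)-K(x,y;\cdot)}_{L^2(\Omega)}\leq B\frac{\abs{x'-x}^\gamma}{\abs{x-y}^{1+\gamma}}.
\end{equation*}
\item[(b)] If $\varepsilon>1$, then $\norm{\frac{\partial K}{\partial x}(x,y;\cdot)}_{L^2(\Omega)}\leq B/\abs{x-y}^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\abs{\psi(u')-\psi(u)}\leq C\abs{u'-u}^\gamma(w_\varepsilon(u')+w_\varepsilon(u))$, by the mean value theorem if $\abs{u'-u}\leq1$ and by \eqref{eq:size} otherwise. Since $(b_I)$ is bounded and $\abs{x'-y}\geq\abs{x-y}/2$, (a) follows from the triangle inequality and Lemma~\ref{lem:sum} with $s=1+\gamma$.

Whenever $\varepsilon\geq1$, for $I=I^j_k$ we have
\begin{equation*}
\abs{(\psi_I)'(x)\psi_I(y)}\leq C4^jw_\varepsilon(2^{j-1}\abs{x-y})\leq C\abs{x-y}^{-2}.
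\end{equation*}
So for each $\omega$ with $\sum_I\abs{a_I(\omega)}<\infty$, the differentiated series converges locally uniformly off the diagonal, and its sum is $\partial K/\partial x$. If $\varepsilon>1$, Lemma~\ref{lem:sum} applies with $s=2$ and gives (b).
\end{proof}

\begin{remark}
In \cite[Theorem~4.2]{AG}, estimate (b) is asserted for every $\varepsilon>0$. It can fail for $\varepsilon=1$, and hence for every $\varepsilon\leq1$, even with an orthonormal wavelet and under ($i$), ($e$) and ($\sigma$).

Take Meyer's wavelet with linear transition function (see \cite[Section~4.2]{Daubechies}). Its Fourier transform is continuous, compactly supported and piecewise smooth, with corners at $\pm2\pi/3$ and $\pm8\pi/3$. Integration by parts gives \eqref{eq:smooth} with $\varepsilon=1$. It also gives $u^2\psi(u)=P(u)+O(1/\abs{u})$, where $P\not\equiv0$ is a trigonometric polynomial of period $3$.

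Choose $v,v'$ with $\psi'(v)P(v')\neq0$. Choose $x\neq y$ such that the points $(2^jx,2^jy)$, $j\geq0$, are dense in $(\R/3\mathbb{Z})^2$; almost every pair will do, by the ergodicity of doubling. There are then $j_n\uparrow\infty$ and $k_n\in3\mathbb{Z}$ with $2^{j_n}x-k_n\to v$ and $2^{j_n}y\to v'$ modulo $3$. Since $2^{j_n}y-k_n=2^{j_n}(y-x)+O(1)$, the intervals $I_n=I^{j_n}_{k_n}$ satisfy
\begin{equation*}
c_n:=(\psi_{I_n})'(x)\,\psi_{I_n}(y)\longrightarrow\frac{\psi'(v)P(v')}{(x-y)^2}\neq0.
\end{equation*}
Let $a_{I_n}=X_n$, $n\geq3$, as in Remark~\ref{rem:example}, and let all other $a_I$ vanish. By the preceding proof, $\frac{\partial K}{\partial x}(x,y;\cdot)=\sum_nc_nX_n$ almost surely. The partial sums are conditional expectations of this sum, and their second moments are unbounded. So the sum is not in $L^2(\Omega)$.
\end{remark}

For the Haar case, let $\delta(x,y)$ be the length of the smallest dyadic interval containing two distinct points $x,y\in\R^+$, and let $\delta(x,x)=0$. The next statement contains \cite[Theorem~5.1]{AG}, and the argument for its second part is the one given there.

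\begin{theorem}\label{thm:Haar}
Let $\psi$ be the Haar wavelet and assume $(e)$ and $(\sigma)$. For $x\neq y$ in $\R^+$, we have $\norm{K(x,y;\cdot)}_{L^2(\Omega)}\leq B/\delta(x,y)$. If $2\delta(x',x)\leq\delta(x,y)$, then $K(x',y;\cdot)=K(x,y;\cdot)$.
\end{theorem}
\begin{proof}
The size bound holds because $(b_I)$ is bounded and
\begin{equation*}
\sum_I\abs{\psi_I(x)\psi_I(y)}=\sum_{I\ni x,y}\abs{I}^{-1}=\frac{2}{\delta(x,y)}.
\end{equation*}
For $x'\neq x$, the smallest dyadic interval $J$ containing $x$ and $x'$ misses $y$. A dyadic interval $I\ni y$ is therefore disjoint from $J$ or strictly contains it. In both cases $\psi_I$ is constant on $J$.
\end{proof}

\section{Concentration about the mean}\label{sec:concentration}

Independence is needed only for the following version of \cite[Theorem~6.1]{AG}. As there, the tool is the Cram\'er--Chernoff bound.

\begin{theorem}
Assume \eqref{eq:size}, $(i)$, $(e)$ and $(\sigma)$, and let $t>0$.
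\begin{enumerate}
\item[(A)] There is $c>0$, depending only on $\psi$, such that for $x\neq y$,
\begin{equation*}
\mathscr{P}\{\abs{K(x,y;\cdot)-\E K(x,y;\cdot)}>t\}\leq2e^{-c\abs{x-y}^2t^2/\nu}.
\end{equation*}
\item[(B)] For the Haar wavelet and $x\neq y$ in $\R^+$, the same holds with $\delta(x,y)$ in place of $\abs{x-y}$.
\item[(C)] For real $f\in L^p(\R)$, $1\leq p<\infty$, and almost every $x$,
\begin{equation*}
\mathscr{P}\{\abs{Tf(x)-\E Tf(x)}>t\}\leq2\exp\Bigl(-\frac{t^2}{2\nu\sum_I\abs{\proin{f}{\psi_I}}^2\abs{\psi_I(x)}^2}\Bigr).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c_I$ be real numbers with $\sum_Ib_I\abs{c_I}<\infty$. Put $S=\sum_Ic_I(a_I-\E a_I)$, which converges almost surely, and $V=\sum_Ic_I^2$. We may assume $0<V<\infty$, the other cases being trivial. By ($i$), ($\sigma$) and Fatou's lemma, $\E e^{\lambda S}\leq e^{\nu V\lambda^2/2}$. Markov's inequality with $\lambda=\pm t/(\nu V)$ gives
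\begin{equation*}
\mathscr{P}\{\abs{S}>t\}\leq2e^{-t^2/(2\nu V)}.
\end{equation*}
For (A) and (B), take $c_I=\psi_I(x)\psi_I(y)$. Then $V^{1/2}\leq\sum_I\abs{c_I}$, which is estimated in \eqref{eq:classical} and in the proof of Theorem~\ref{thm:Haar}. For (C), take $c_I=\proin{f}{\psi_I}\psi_I(x)$, which is admissible for almost every $x$ by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
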